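# On Approximate Selection of Smallest Unsatisfiable Subformulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Horn, renamable Horn and extended Horn formulae, a minimally unsatisfiable subformula (MUS) can be selected by linear programming. We determine how small an efficiently selected MUS can be, in terms of the size $\mu$ of a smallest one. For every fixed $\varepsilon>0$, one linear program of polynomial size gives approximation ratio $2^{\varepsilon\mu}$. Unless FPT = W[1], no polynomial-time or fixed-parameter algorithm attains a computable ratio $2^{o(\mu)}$, even on Horn formulae with at most three literals per clause. Under the Exponential Time Hypothesis, the trade-off between time and ratio is optimal up to polylogarithmic factors in the exponent. There is also a sharp threshold for formulae with $m$ clauses. If $\mu=O(\log m)$, a MUS with $O(m^\varepsilon)$ clauses can be found in polynomial time. If $\mu$ may exceed $\log m$ by any computable factor tending to infinity, one with $m^{1-\varepsilon}$ clauses cannot, unless Clique has a randomized fixed-parameter algorithm. For balanced formulae, in contrast, linear programming selects a MUS of minimum cost.

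**Keywords:** Approximability, Horn formulae, Infeasibility analysis, MUS selection

## 1. Introduction

Let $\mathcal F$ be a propositional formula in conjunctive normal form (CNF), regarded as a set of $m$ clauses. A *minimally unsatisfiable subformula* (MUS) of $\mathcal F$ isolates one contradiction. When the clauses encode the rules of a system, somebody must read the selected rules and repair them. A MUS is therefore useful mainly when it is small. We write $\mu$ for the number of clauses of a smallest MUS.

Bruni (2005) selects a MUS by applying the theorem of Gleeson and Ryan (1990) to the linear relaxation of $\mathcal F$. The method works for Horn, renamable Horn, extended Horn and balanced formulae. To favour small subformulae, he adds an objective function to the linear program, without a guarantee on the size obtained. We ask what guarantee this method, or any other efficient method, can offer. If a short explanation of the contradiction exists, can a reasonably short one be found?

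A smallest MUS can be computed by branch and bound (Liffiton et al., 2009), and in polynomial time for quadratic formulae (Buresh-Oppenheim and Mitchell, 2006). For Horn formulae the problem is NP-hard and W[1]-hard (de Haan et al., 2013). The closely related problem of finding a shortest Horn resolution refutation is NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$ (Alekhnovich et al., 2001; Dinur and Safra, 2004). Amaldi et al. (2003) prove inapproximability for the smallest *irreducible infeasible subsystem* (IIS) of a linear system. These results leave open whether a MUS of size polynomial in $\mu$ can always be found.

More is known about the minimum number of true inputs that satisfy a monotone circuit. Under standard parameterized assumptions, it cannot be approximated within any function of the optimum (Marx, 2013; see also Alekhnovich and Razborov, 2008; Eickmeyer et al., 2008; Guruswami et al., 2026). That measure ignores the clauses which derive the output from the inputs. The size of a MUS counts them, and this changes the answer.

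We prove the following. The algorithms apply to all four classes above. The lower bounds hold for Horn formulae with at most three literals per clause.

- For each $r\ge1$, a linear program whose size is polynomial of degree $O(r)$ gives ratio $(r+1)^{\mu/r}$. Hence every ratio $2^{\varepsilon\mu}$ is attainable in polynomial time (Sect. 3).
- No computable ratio $2^{o(\mu)}$ is attainable in polynomial or fixed-parameter time, unless FPT = W[1]. Under the Exponential Time Hypothesis, the exponent $\mu\log(r+1)/r$ is optimal up to a factor polylogarithmic in $r$ (Sect. 6).
- If $\mu=O(\log m)$, a MUS with $O(m^{\varepsilon})$ clauses can be selected in polynomial time. For any computable bound on $\mu$ of larger order, even $m^{1-\varepsilon}$ clauses cannot be guaranteed, unless Clique has a randomized fixed-parameter algorithm (Sect. 6).
- For balanced formulae, the program with $r=1$ is exact (Sect. 7).

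The lower bounds start from an idea of Marx (2013): guess the hash values of a solution, and use them to make separate tests refer to the same solution. His construction runs through a family of hash functions, one of which is injective on any given set of size $\ell$. A family of non-injective functions with this property has more than $\ell/2$ members. The short derivation therefore grows at least linearly with the gap.

Our derivations grow only logarithmically with the gap. The values being derived choose their own hash functions, in the spirit of Fiat and Shamir (1987). A dimension count shows that $s$ values can spoil the hash functions of at most $s/2$ values (Sect. 4). In each round of the construction, a true solution then costs a fixed number of clauses, while in the absence of a solution the number of values required doubles (Sect. 5).

## 2. Small Minimally Unsatisfiable Subformulae

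Clauses are nonempty and contain no complementary literals. We denote by $\|\mathcal F\|$ the number of literal occurrences in $\mathcal F$. Logarithms have base two, and $[q]=\{1,\ldots,q\}$.

**Definition 1.** A *MUS* of $\mathcal F$ is an inclusion-minimal unsatisfiable subset of $\mathcal F$. The least size of a MUS is $\mu=\mu(\mathcal F)$, with $\mu=\infty$ when $\mathcal F$ is satisfiable. An algorithm has *ratio* $\rho$ on a class if, for each unsatisfiable formula of the class, it returns an unsatisfiable subformula with at most $\mu\rho(\mu)$ clauses.

For a real vector $x$ and a literal $l$ on the $i$th variable, let $x(l)$ be $x_i$ if $l$ is positive and $1-x_i$ otherwise. The *linear relaxation* of $\mathcal F$ consists of the bounds $\mathbf 0\le x\le\mathbf 1$ and the *clausal inequalities*

$$\sum_{l\in C}x(l)\ge 1\qquad(C\in\mathcal F).\tag{1}$$

**Definition 2.** A formula is *linearly refutable* if its linear relaxation is infeasible. It is an *IP formula* if each of its unsatisfiable subformulae is linearly refutable.

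This is the integral-point property of Bruni (2005), required of all subformulae. Horn, renamable Horn and extended Horn formulae are IP formulae (Chandru and Hooker, 1991). So are balanced formulae (Conforti and Cornuéjols, 1995).

**Definition 3.** Let $l_1,\ldots,l_{k-1}$ be literals on distinct variables, and let $P_i\subseteq[i-1]$ for $i\in[k]$. A *chain* is a sequence of clauses

$$C_i=l_i\vee\bigvee_{j\in P_i}\neg l_j\quad(i<k),\qquad C_k=\bigvee_{j\in P_k}\neg l_j .$$

The chain is *trim* if every $j<k$ belongs to some $P_i$.

The next lemma collects standard facts. The equivalence with unit propagation is due to Blair et al. (1986).

LEMMA 1. *A formula is linearly refutable if and only if it contains a chain. In that case a trim chain can be found in polynomial time. The clauses of a trim chain form a MUS.*

*Proof.* The inequalities (1) of a chain successively force $x(l_i)\ge1$, and then the inequality of $C_k$ fails. The bounds on $x$ are not needed for this.

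Conversely, run unit propagation. If it ends without a conflict, every clause is satisfied or has at least two unassigned literals. Giving the value $1/2$ to the unassigned variables then solves the relaxation. If it reaches a conflict, the clauses used form a chain. Repeatedly discarding a clause whose literal $l_j$ is not used later makes the chain trim.

Finally, delete $C_i$ from a trim chain. If $i=k$, make all $l_j$ true. Otherwise, in increasing order of $j$, make $l_j$ false exactly when $j=i$ or $P_j$ contains the index of a false literal. This satisfies each $C_j$ with $j\ne i,k$. By trimness, $P_k$ contains the index of a false literal, so $C_k$ is satisfied too. ∎

## 3. Selection by Linear Programming

A *goal* is a literal or the symbol $\bot$. A *step* is a pair $(C,g)$, where $C\in\mathcal F$ and either $g\in C$ or $g=\bot$. Its *premises* are the negations of the literals of $C$ other than $g$.

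**Definition 4.** An *$r$-block* is a sequence $\beta=((C_1,g_1),\ldots,(C_s,g_s))$ of steps, with $1\le s\le r$. Its *head* is $g_s$. A literal is *open* in $\beta$ if, for some $i$, it is a premise of the $i$th step and is not among $g_1,\ldots,g_{i-1}$.

Give the clauses nonnegative rational costs $c(C)$. The cost of a block or of a subformula is the sum of the costs of its clauses. Consider the following program, with one variable for each $r$-block.

$$\begin{cases}
\min\ \sum_\beta c(\beta)\,y_\beta\\[2pt]
\displaystyle\sum_{\beta\text{ with head }g}y_\beta-\sum_{\beta\text{ with }g\text{ open}}y_\beta=
\begin{cases}1&g=\bot\\0&g\text{ a literal}\end{cases}\\[2pt]
y\ge\mathbf 0
\end{cases}\tag{2}$$

For $r=1$, a feasible $y$ combines the inequalities (1) into $0\ge1$, so it is a Farkas certificate of the kind used by Bruni. Systems of this form, and the integrality of their vertices, are known (Jeroslow and Wang, 1989; Jeroslow et al., 1992). Blocks let the program pay only once for a clause that is used many times within a short stretch of a derivation.

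THEOREM 1. *Let $\mathcal F$ be linearly refutable. From an optimal vertex of (2) one obtains a MUS $\mathcal M$ such that*

$$c(\mathcal M)\le(r+1)^{|\mathcal G|/r}\,c(\mathcal G)$$

*for every linearly refutable $\mathcal G\subseteq\mathcal F$. With unit costs, this gives ratio $(r+1)^{\mu/r}$ on IP formulae in time $\|\mathcal F\|^{O(r)}$.*

*Proof.* A *block tree* is a finite rooted tree labelled by blocks, as follows. The root has head $\bot$. A node has one child for each of its open literals, and that literal is the head of the child. Counting the occurrences of each block in such a tree gives a feasible solution of (2).

We first show that every vertex $y$ arises in this way. Repeatedly mark a new goal that is the head of a block in the support of $y$ whose open literals are all marked, and record that block. Suppose $\bot$ is never marked, and add the equations of all unmarked goals. The right side is 1. The left side is at most 0, because each block in the support with an unmarked head has an unmarked open literal. Hence $\bot$ is marked.

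The recorded blocks now unfold into a block tree, whose count vector $y'$ has support contained in that of $y$. The columns in the support of a vertex are linearly independent, so $y=y'$.

Let $y$ be an optimal vertex, and let $\mathcal H$ consist of the clauses occurring in the blocks of its support. Since $y$ is integral, $c(\mathcal H)$ is at most the optimum of (2). Going up the tree, the inequalities (1) of $\mathcal H$ force $x(g)\ge1$ for each derived literal $g$, and give a contradiction at a step with goal $\bot$. By Lemma 1 we can extract a MUS $\mathcal M\subseteq\mathcal H$.

It remains to bound the optimum. Take a chain $C_1,\ldots,C_k$ in $\mathcal G$, and put $l_k=\bot$. Let $\beta_i$ consist of the steps $(C_j,l_j)$ with $\max(1,i-r+1)\le j\le i$. Then $c(\beta_i)\le c(\mathcal G)$, and every open literal of $\beta_i$ is some $l_j$ with $j\le i-r$. Form the block tree with root $\beta_k$ in which an open literal $l_j$ is always supplied by $\beta_j$.

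A node of this tree is determined by the set of indices on the path to it, the root excluded. These indices are at most $k-r$ and differ pairwise by at least $r$. The set $[k-r]$ is covered by at most $k/r$ intervals of $r$ consecutive integers, and each interval contains at most one of the indices. So the tree has at most $(r+1)^{k/r}$ nodes. Since $k\le|\mathcal G|$, the bound follows.

There are at most $r(2\|\mathcal F\|)^r$ blocks, which gives the running time. ∎

**Example.** Take the chain with $P_i=[i-1]$ for all $i\in[k]$, where $k\ge4$. Its only multipliers yielding $0\ge1$ are $2^{k-2},\ldots,2,1,1$, with sum $2^{k-1}$. On new variables, add a chain of $2^{k-1}-1$ clauses with $P_i=\{i-1\}$ for $i\ge 2$. Its multipliers all equal 1. With unit costs and $r=1$, the program selects the second chain, although $\mu=k$.

The next three sections show that, under standard assumptions, every efficient method suffers a loss of this kind.

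## 4. Evaluation Points: the Algebraic and the Random Case

Fix an integer $q\ge2$ and a finite index set $J$. A *symbol* over a field $K$ is an ordered pair of polynomials in $K[z]$ of degree less than $q$. We identify the set of symbols with $K^{2q}$.

We shall hash a polynomial by evaluating it at a point. For a set $B$ of symbols, let $Z(B)$ be the set of points of $K$ at which two distinct polynomials occurring in $B$ agree. These are the points at which hashing fails on $B$. Clearly

$$|Z(B)|\le2q|B|^2.\tag{3}$$

**Definition 5.** A *table* is a family of functions $\psi_j:K^{2q}\to K$, $j\in J$. A set $B$ *spoils* a symbol $w$ if $\psi_j(w)\in Z(B)$ for at least $8q$ indices $j$. The table is *$\ell$-good* if every set $B$ of at most $\ell$ symbols spoils at most $|B|/2$ symbols.

The essential point is that the threshold $8q$ does not depend on $\ell$. Our first construction is a dimension count of the kind familiar from elusive polynomial maps (Raz, 2010).

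LEMMA 2. *Given $q$, $J$ and $\ell$, one can compute an integer $p_0$ and integer polynomials $\psi_j$, $j\in J$, that define an $\ell$-good table over $\mathbb F_p$ for every prime $p\ge p_0$.*

*Proof.* We first work over $\mathbb C$. Let the $\psi_j$ be polynomials in $2q$ variables containing all monomials of total degree at most $\ell$. Choose their coefficients, $N$ in total, algebraically independent over $\mathbb Q$.

Suppose that a set $B$ of $s\le\ell$ symbols spoils distinct symbols $w_1,\ldots,w_\nu$, where $\nu=\lfloor s/2\rfloor+1$. Let $E$ be the algebraic closure in $\mathbb C$ of the field generated by the coordinates of the members of $B$ and of the $w_i$. Then $Z(B)\subseteq E$, and $E$ has transcendence degree at most $2q(s+\nu)$ over $\mathbb Q$.

The $N$ coefficients satisfy $8q\nu$ equations $\psi_j(w_i)=z_{ij}$ with $z_{ij}\in E$. These are linear equations over $E$, and we claim that they are independent. Equations with different $j$ involve disjoint sets of unknowns. For fixed $j$, evaluations at the distinct points $w_i$ are independent, because for each $i$ some product of $\nu-1\le\ell$ affine forms vanishes at all the other points and not at $w_i$.

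Thus all $N$ coefficients lie in a field generated over $E$ by $N-8q\nu$ of them. Comparing transcendence degrees gives

$$N\le2q(s+\nu)+N-8q\nu .$$

So $3\nu\le s$, which contradicts $\nu>s/2$. The table is therefore $\ell$-good.

We now pass to finite fields. We use that the theory of algebraically closed fields of characteristic zero is complete, is decidable, and has quantifier elimination (see Marker, 2002). For fixed $q,J,\ell$, being $\ell$-good is a first-order property of the coefficient vector. Over $\mathbb C$ it is therefore a Boolean combination of finitely many equations $Q=0$, where each $Q$ is a nonzero rational polynomial. Our algebraically independent vector satisfies none of these equations. Hence every vector satisfying none of them is good, and some integer vector is good. By decidability, we can find one by search.

The sentence stating that this integer vector is good is true in $\mathbb C$. It thus has a proof from the axioms of algebraically closed fields and finitely many axioms excluding particular positive characteristics. Search for such a proof, and let $p_0$ exceed all the excluded primes. For $p\ge p_0$, the table is $\ell$-good over the algebraic closure of $\mathbb F_p$. Its restriction to $\mathbb F_p$ is then $\ell$-good as well. ∎

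In Lemma 2, the prime may have to be enormous compared with $\ell$. Random tables allow a polynomial relation.

LEMMA 3. *If $p$ is a prime exceeding a computable bound in $q$ and $|J|$, and $\ell\le p^{1/16}$, then a uniformly random table over $\mathbb F_p$ is $\ell$-good with probability at least $9/10$.*

*Proof.* Let $1\le s\le\ell$ and $\nu=\lfloor s/2\rfloor+1$. By (3), a fixed set of $s$ symbols spoils a fixed symbol with probability at most $2^{|J|}(2q\ell^2/p)^{8q}$. For a fixed set, these events are independent for distinct symbols.

There are at most $p^{2q(s+\nu)}\le p^{6q\nu}$ ways to choose the set and $\nu$ distinct symbols. So the probability of a violation of size $s$ is at most $\theta^\nu$, where

$$\theta=2^{|J|}(2q)^{8q}p^{-q}.$$

Each $\nu$ arises from at most two values of $s$. When $\theta\le1/21$, the total is at most $2\theta/(1-\theta)\le1/10$. ∎

## 5. Horn Formulae: the Reduction

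A *binary constraint system* $\Psi$ has a set $V$ of variables over a domain of size $n$, and constraints $e\in[q]$. Constraint $e$ has two *sides*, occupied by variables $u_e$ and $v_e$, and a set $R_e$ of allowed pairs of values. We assume that every variable occurs in a constraint, so $|V|\le2q$. By repeating constraints, we also assume that $q\ge2$ is a power of two.

**Definition 6.** For an integer $b\ge1$, the system $\Psi$ is *$b$-unsatisfiable* if it remains unsatisfiable after the deletion of any set of fewer than $b$ variables, together with the constraints on them.

Thus 1-unsatisfiable means unsatisfiable. Repeating constraints does not affect this property.

A *program* is a set of Horn implications, each with one or two premises, together with a set of *inputs* and one *output*. Inputs are propositional variables that are never conclusions. The program *accepts* a set of inputs if the output can be derived from it. The *formula of the program* is obtained by adding a positive unit clause for each input and a negative unit clause for the output. It is Horn, with at most three literals per clause. Every unsatisfiable subformula of it contains the unit clauses of an accepted set.

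**The construction.** Let $\Psi$, $b$ and an integer $T\ge1$ be given. Put

$$D=\lceil8q/b\rceil,\qquad J=[D]\times V .$$

Take a prime $p$ with $p^q\ge n$ and a table $(\psi_{t,u})_{(t,u)\in J}$ over $\mathbb F_p$. Represent the domain elements by distinct polynomials of degree less than $q$. Each $R_e$ is then a set of symbols.

The *dyadic intervals* are $[q]$ and the intervals obtained from it by repeated halving. A *specification* on a dyadic interval $I$ assigns to each side of each constraint $e\in I$ a list of $q/|I|$ points of $\mathbb F_p^2$, repetitions allowed. It thus consists of $4q$ field elements, whatever the length of $I$. A symbol *fits* the specification at $e$ if it belongs to $R_e$ and the graph of each of its two polynomials contains the points listed for the corresponding side.

The program $\Pi$ has propositional variables $X^\tau_w$, $Y^\tau_\sigma$ and $Q^\tau_{w,t}$, where $w$ is a symbol, $\sigma$ a specification, and $t\in[D]$. We identify $Q^\tau_{w,D}$ with $X^{\tau+1}_w$. The inputs are the $X^0_w$. The output $O$ has the rules $X^T_w\to O$ for all $w$. For each round $\tau=0,\ldots,T-1$ there are three kinds of rules.

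**(R1)** $X^\tau_w\to Y^\tau_\sigma$, whenever $\sigma$ is a specification on $\{e\}$ and $w$ fits $\sigma$ at $e$.

**(R2)** $Y^\tau_{\sigma_0}\wedge Y^\tau_{\sigma_1}\to Y^\tau_\sigma$, whenever $\sigma_0$ and $\sigma_1$ are specifications on the two halves of the interval of $\sigma$, and every point that $\sigma$ lists for a side is also listed for that side by $\sigma_0$ or $\sigma_1$.

**(R3)** $Q^\tau_{w,t-1}\wedge Y^\tau_\sigma\to Q^\tau_{w,t}$, whenever $\sigma$ is a specification on $[q]$ of the following form: for some $h:V\to\mathbb F_p$, every side occupied by a variable $u$ has the single point $(\psi_{t,u}(w),h(u))$. For $t=1$ the first premise is omitted.

Rule (R3) guesses a hash value for every variable of $\Psi$, at evaluation points chosen by $w$. Rules (R1) and (R2) test the guess against each constraint. They allow $q$ guesses to share their tests, in the pattern of the fast Fourier transform.

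There are $p^{2q}$ symbols, and $p^{4q}$ specifications on each interval. Hence $\Pi$ and its formula have

$$O\big(T(q+D)\,p^{12q}\big)\tag{4}$$

clauses. Given the table, they can be built in time polynomial in this number.

LEMMA 4. *If $\Psi$ is satisfiable, the output of $\Pi$ can be derived from at most $q$ inputs using at most $TDq(\log q+2)+1$ rules.*

*Proof.* Let a solution assign the polynomial $f_u$ to each $u\in V$, and put $w_e=(f_{u_e},f_{v_e})$. It suffices to derive all the $X^{\tau+1}_{w_e}$ from all the $X^\tau_{w_e}$ with $Dq(\log q+2)$ rules.

Treat $t=1,\ldots,D$ in turn. For dyadic intervals $I,I'$ with $|I|\,|I'|=q$, define a specification $\sigma(I,I')$ on $I$. For a side occupied by $u$, it lists the points

$$\big(z,f_u(z)\big),\qquad z=\psi_{t,u}(w_{e'}),\quad e'\in I'.$$

There are $q$ pairs $(I,I')$ for each of the $\log q+1$ lengths of $I$. We derive the variable of each such specification with one rule.

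If $I=\{e\}$, then $w_e$ fits $\sigma(I,[q])$, and (R1) applies. If $I$ has halves $I_0,I_1$, let $I''$ be the dyadic interval of which $I'$ is a half. Then (R2) leads from $\sigma(I_0,I'')$ and $\sigma(I_1,I'')$ to $\sigma(I,I')$.

Finally, $\sigma([q],\{e'\})$ has the form required by (R3) for $w_{e'}$ and $t$. So $q$ further rules derive all the $Q^\tau_{w_{e'},t}$. This makes at most $q(\log q+2)$ rules for each $t$. ∎

LEMMA 5. *If $\Psi$ is $b$-unsatisfiable and the table is $2^T$-good, every set accepted by $\Pi$ has at least $2^T$ elements.*

*Proof.* Fix a set of fewer than $2^T$ inputs. Let $B_\tau$ be the set of symbols $w$ for which $X^\tau_w$ can be derived from it. By (R1), (R2) and induction on the length of the interval, the following holds: if $Y^\tau_\sigma$ can be derived, then at each constraint in the interval of $\sigma$ some symbol of $B_\tau$ fits $\sigma$.

Let $w\in B_{\tau+1}$ and $t\in[D]$. The variable $Q^\tau_{w,t}$ is derived by a rule (R3), with some $\sigma$ and $h$. For every $e\in[q]$, choose a symbol of $B_\tau$ that fits $\sigma$ at $e$. These symbols assign a polynomial to each side of each constraint. Call a variable $u\in V$ *ambiguous* if the sides it occupies receive at least two different polynomials.

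The unambiguous variables have well-defined values, and these satisfy all constraints among them. So at least $b$ variables are ambiguous. For each ambiguous $u$, two distinct polynomials occurring in $B_\tau$ take the value $h(u)$ at $\psi_{t,u}(w)$. Hence $\psi_{t,u}(w)\in Z(B_\tau)$.

Over all $t$, this gives at least $Db\ge8q$ indices $(t,u)$. Thus $B_\tau$ spoils every member of $B_{\tau+1}$. Since $|B_0|<2^T$, induction gives $|B_{\tau+1}|\le|B_\tau|/2$ in every round. Therefore $B_T$ is empty, and $O$ cannot be derived. ∎

THEOREM 2. *There are a computable function $f_0$ and a deterministic algorithm with the following property. Given $\Psi$, $b$ and $T$, the algorithm builds in time $f_0(q,T)\,n^{O(1)}$ a Horn formula $\mathcal F$, with at most three literals per clause, such that:*

- *if $\Psi$ is satisfiable, then $\mu(\mathcal F)\le LT$, where $L=2\lceil8q/b\rceil\,q(\log q+2)$;*
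- *if $\Psi$ is $b$-unsatisfiable, then $\mu(\mathcal F)\ge2^T$.*

*The exponent of $n$ is an absolute constant.*

*Proof.* Apply Lemma 2 with $\ell=2^T$, noting that $|J|\le16q^2$. By Bertrand's postulate, choose a prime $p$ with $\max(p_0,n^{1/q})\le p\le4p_0n^{1/q}$. Let $\mathcal F$ be the formula of $\Pi$. Since $p^{12q}\le(4p_0)^{12q}n^{12}$, the time bound follows from (4).

For the first assertion, add to the rules of Lemma 4 the at most $q+1$ unit clauses they need. The second assertion follows from Lemma 5. ∎

## 6. Limits of Efficient Selection

Throughout this section, *Horn 3-CNF* means Horn with at most three literals per clause. Clique asks whether a graph on $n$ vertices has $k$ pairwise adjacent vertices. The assumption FPT $\ne$ W[1] says that it cannot be solved in time $f(k)\,n^{O(1)}$ for any computable $f$.

An instance of Clique is a binary constraint system with $k$ variables, the vertex set as domain, and an adjacency constraint for each pair of variables. Here $q=O(k^2)$, and we take $b=1$. Functions in time bounds are assumed nondecreasing, without loss of generality.

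THEOREM 3. *Let $f$ and $\rho$ be computable functions on the positive integers, with $\log\rho(j)=o(j)$. Unless* FPT = W[1]*, no algorithm with running time $f(\mu)\,m^{O(1)}$ has ratio $\rho$ on Horn 3-CNF.*

*Proof.* Consider an instance of Clique. The number $L$ of Theorem 2 depends only on $k$. Since $\log\rho(j)=o(j)$, a search finds $T$, depending only on $k$, with

$$\max_{j\le LT}j\rho(j)<2^T .$$

Build $\mathcal F$ by Theorem 2. Run the supposed algorithm for the time it is allowed when $\mu\le LT$. Answer yes exactly when it returns an unsatisfiable subformula with fewer than $2^T$ clauses. This condition can be checked in polynomial time, because $\mathcal F$ is Horn.

If the clique exists, such a subformula is returned. Otherwise none exists. The total time is a computable function of $k$ times $n^{O(1)}$. ∎

For the dependence on $r$ we use the Exponential Time Hypothesis (ETH). It states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. We need the following known result.

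THEOREM 4. (Bafna, Karthik and Minzer, 2025) *Assume ETH. There is a constant $\zeta_0$ such that, for no computable $f$, can the following problem be solved in time $f(k)\,n^{O(k/\log^{\zeta_0}k)}$. Given a binary constraint system with $k$ variables, $O(k)$ constraints and domain size $n$, distinguish the case in which it is satisfiable from the case in which every assignment satisfies at most half of the constraints.*

Theorem 1 gives ratio $2^{\mu\log(r+1)/r}$ on Horn 3-CNF in time $m^{O(r)}$. This is nearly best possible.

THEOREM 5. *Assume ETH. There is a constant $\zeta$ such that no algorithm, given a Horn 3-CNF formula and an integer $r\ge2$, attains ratio $2^{\mu/(r\log^\zeta r)}$ in time $f(\mu,r)\,m^{O(r)}$ with $f$ computable.*

*Proof.* We may take $\zeta_0$ to be an integer. Put $\zeta=\zeta_0+1$, and consider an instance of the problem in Theorem 4.

Apply the standard degree reduction (Papadimitriou and Yannakakis, 1991; Dinur, 2007), which replaces each variable by copies joined by equality constraints along an expander. It preserves the domain and satisfiability. It produces $q_1=O(k)$ constraints, with each variable in at most $\Delta$ of them. In the negative case, every assignment violates at least $\gamma q_1$ constraints. Here $\Delta$ and $\gamma>0$ are absolute constants.

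In the negative case the new system is therefore $b$-unsatisfiable for $b=\lceil\gamma q_1/\Delta\rceil$. Repeat constraints to reach a power of two $q\le2q_1$. Then $\lceil8q/b\rceil=O(1)$, so $L=O(q\log q)$.

Let $r\ge2$ be least with $r\log^\zeta r\ge2L$. Then $r=O(k/\log^{\zeta_0}k)$. Choose $T$ with $LT<2^{T/2}$, and apply Theorem 2. In the positive case, the supposed algorithm returns at most $LT\,2^{T/2}<2^T$ clauses. In the negative case, $\mu\ge2^T$.

Running the algorithm with a time limit, as in Theorem 3, distinguishes the two cases. The time is a computable function of $k$ times $n^{O(r)}$. This contradicts Theorem 4. ∎

We now compare the selected subformula with the whole formula.

THEOREM 6. *Let $0<\varepsilon<1$.*

*(a) For every constant $C$, a polynomial-time algorithm finds a MUS with $O(m^\varepsilon)$ clauses in every IP formula with $\mu\le C\log m$.*

*(b) Let $\omega$ be computable, nondecreasing and unbounded. Suppose that a polynomial-time algorithm finds an unsatisfiable subformula with at most $m^{1-\varepsilon}$ clauses in every Horn 3-CNF formula with $\mu\le\omega(m)\log m$. Then Clique has a bounded-error randomized algorithm with running time $f(k)\,n^{O(1)}$, for a computable $f$.*

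*Proof.* For (a), apply Theorem 1 with $r$ so large that $C\log(r+1)/r\le\varepsilon/2$.

For (b), we combine Sect. 5 with two known devices: compression of inputs through a disperser (Umans, 1999), and self-composition (Alekhnovich et al., 2001). Fix $\eta\le\varepsilon/4$ with $1/\eta$ a positive integer, and consider an instance of Clique. We may assume that $n$ exceeds any given computable function of $k$, since otherwise exhaustive search is fast enough.

Choose a prime $p$ with $n^{1/q}\le p\le4n^{1/q}$. Put $T=\lfloor(\log p)/16\rfloor$ and $\ell=2^T$. For large $n$,

$$p^{1/17}\le\ell\le p^{1/16},\qquad n\le p^q\le n^2 .$$

Build $\Pi$ from a random table. By Lemma 3, the table is $\ell$-good with probability at least $9/10$. The program has $p^{2q}\le\ell^{34q}$ inputs.

*Compression.* Introduce a set $A$ of $a=\lceil\ell^{1+\eta}\rceil$ new inputs, and put $d=(34q+3)/\eta$. For each old input, choose $d$ members of $A$ independently and uniformly. Make the old input derivable from their conjunction, using at most $d$ rules and private auxiliary variables. Call the resulting program $\Pi'$.

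The probability that some $\ell$ new inputs derive at least $\ell$ old inputs is at most

$$\Big(a\,\ell^{34q}\,(\ell/a)^d\Big)^{\ell}\le\ell^{-\ell}\le1/10 ,$$

where we used $a\le\ell^2$. If there is no clique, Lemma 5 therefore shows that, with probability at least $4/5$, every set accepted by $\Pi'$ has more than $\ell$ elements. If there is a clique, Lemma 4 derives the output from at most $qd$ inputs with at most $f_1(k)\log n$ rules, for a computable $f_1$.

By (4), for large $n$ the number $s$ of rules of $\Pi'$ satisfies $s+2\le p^{13q}\le\ell^{221q}$.

*Composition.* Put $R=221q/\eta$. Take a variable $U_\alpha$ for each word $\alpha$ over $A$ of length at most $R$. For each word $\alpha$ of length less than $R$, take a copy of $\Pi'$ with output $U_\alpha$, inputs $U_{\alpha x}$ for $x\in A$, and all other variables private. This is a program whose inputs correspond to the words of length $R$, and whose output corresponds to the empty word. Let $\mathcal F$ be its formula. For large $n$ we have $a\le\ell^{1+2\eta}$, and so

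$$n\le\ell^R\le m\le(s+2)\,a^R\le\ell^{(1+3\eta)R}.\tag{5}$$

In particular $m\le p^{R/8}=n^{O(1/\eta)}$, with an exponent independent of $k$.

Suppose there is a clique. Then at most $(qd)^i$ words of each length $i$ are needed to derive the output. Hence $\mu\le f_2(k)\log n$ for a computable $f_2$. Once $\omega(n)\ge f_2(k)$, this gives $\mu\le\omega(m)\log m$.

Suppose there is no clique and both random choices succeeded. Then deriving $U_\alpha$, for $\alpha$ of length less than $R$, requires deriving more than $\ell$ of the variables $U_{\alpha x}$. Every unsatisfiable subformula therefore has more than $\ell^R$ unit clauses. By (5), $\ell^R\ge m^{1/(1+3\eta)}\ge m^{1-\varepsilon}$.

Run the supposed algorithm with its time limit, and check its output. Clique is then decided with error probability at most $1/5$. ∎

The lower bounds also apply to linear systems. By the proof of Lemma 1, a set of Horn clauses is unsatisfiable exactly when its inequalities (1) have no real solution. The IISs of (1) are then precisely the MUSes. So Theorems 3, 5 and 6(b) hold for the selection of a small IIS, even when all coefficients are $0,\pm1$ and each inequality has at most three variables.

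## 7. Special Classes of Propositional Formulae

The lower bounds pass to every class containing the Horn formulae. Balanced formulae behave differently. The *clause matrix* has a row for each clause, with entry $1$ for a positive literal and $-1$ for a negative one. The formula is *balanced* if every square submatrix with exactly two nonzero entries in each row and column has a sum divisible by four.

THEOREM 7. *If $\mathcal F$ is balanced and unsatisfiable, the procedure of Theorem 1 with $r=1$ returns a MUS of minimum cost.*

*Proof.* By Lemma 1, a MUS of minimum cost is a trim chain $C_1,\ldots,C_k$. Complementing a variable preserves balancedness, so assume that all $l_j$ are positive. We claim that each $j<k$ belongs to exactly one $P_i$.

Otherwise, take the largest $j$ that belongs to at least two. Each index $i$ with $j<i<k$ has a unique parent $i'$ with $i\in P_{i'}$. So the indices above $j$ form a tree. Among the nodes $i$ of this tree with $j\in P_i$, choose two at minimum distance, and consider the path between them.

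Take the rows of the nodes of this path. Take the column of $l_j$ and, for each edge of the path, the column of $l_i$, where $i$ is the child end of the edge. This square submatrix has exactly two nonzero entries in each row and column. Each edge column sums to 0, and the column of $l_j$ sums to $-2$. This contradicts balancedness.

By the claim, the block tree of the chain for $r=1$ uses each clause exactly once. The optimum of (2) is therefore at most the cost of the chain. The selected MUS costs at most that optimum. ∎

**Table I.** Polynomial-time ratios for selecting a smallest MUS. The last column refers to computable ratios and assumes FPT $\ne$ W[1].

| Class | Attainable | Not attainable |
|---|---|---|
| Horn, also Horn 3-CNF | $2^{\varepsilon\mu}$, every $\varepsilon>0$ | $2^{o(\mu)}$ |
| Renamable Horn | $2^{\varepsilon\mu}$, every $\varepsilon>0$ | $2^{o(\mu)}$ |
| Extended Horn | $2^{\varepsilon\mu}$, every $\varepsilon>0$ | $2^{o(\mu)}$ |
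| Balanced | 1 | |
| Quadratic (Buresh-Oppenheim and Mitchell, 2006) | 1 | |

## 8. Conclusions

The objective function of a Farkas program charges a clause each time it is used. For balanced formulae a MUS uses each clause once, and the program is exact. For Horn and extended Horn formulae, reuse can make the selected MUS exponentially larger than a smallest one. Larger linear programs bring the base of the exponential arbitrarily close to one. Unless FPT = W[1], no efficient method makes the loss subexponential.

Two questions remain. One is to close the polylogarithmic gap between Theorems 1 and 5. The other is to construct, deterministically and efficiently, $\ell$-good tables with $\ell$ a power of $p$. Such tables, together with a suitable explicit disperser, would remove the randomness from Theorem 6(b).
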